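\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Reals}{\mathbb R}
\newcommand{\II}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\eps}{\varepsilon}

\title{The stability boundary of a stochastic model for\\ demand-response with backlog-dependent rebound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Le Boudec and Tomozei proved that threshold policies stabilize their Markovian model of demand-response when a fixed fraction of the backlog evaporates in each slot, and fail when the backlog grows by a fixed fraction. We determine how far the first result extends. Let a backlog $z$ generate extra demand $g(z)$ per slot, and let $\zeta$ be the ramp-up limit. We keep their assumptions on the noise $N$: iid, centered, of finite variance, with a continuous positive density. We classify the system completely when, for large $z$,
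\[
g(z)=\sqrt{8\zeta z}\,\Big(1-\frac{a}{2\log^2 z}\Big).
\]
If $a\le1$, the state tends to infinity under every causal policy. If $a>1$, threshold policies make the chain Harris recurrent. It is then positive if and only if $\E[(N^-)^p\log^{p-1}(e+N^-)]<\infty$, where $p=\exp(2\pi/\sqrt{a-1})$; when this moment is infinite, no causal policy is stable. Thus finite variance guarantees stability exactly when $a>1+(2\pi/\log2)^2\approx83.17$. For the same family we give a necessary and sufficient condition for each moment of the stationary backlog to be finite.
\end{abstract}

\section{Introduction}

A grid whose generators ramp slowly can survive a sudden shortage by asking appliances to wait. The postponed demand comes back later, and its amount may have changed in the meantime. A building that is heated late has lost less heat, whereas a heat pump that must catch up works less efficiently. In the second situation the backlog feeds on itself, and the supplier may be unable to overtake it.

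Le Boudec and Tomozei~\cite{LT} proposed a Markov chain that isolates this effect. A fraction $\mu$ of the backlog, called the evaporation, disappears in each slot, and the supplier steers the reserve toward a target, subject to ramp constraints. Under noise of finite variance, they proved that the chain is positive Harris for $\mu>0$ and non-positive for $\mu<0$, and they conjectured stability for $\mu=0$. These results suggest that the backlog must not generate demand of its own. We ask how much it can in fact generate before stability is lost.

To this end we replace the term $-\mu z$ by a general function $g(z)$, which we call the \emph{rebound}, and leave the rest of the model as it is. We compare $g$ with the curves
\begin{equation}\label{eq:ga}
g_a(z)=\sqrt{8\zeta z}\,\Big(1-\frac{a}{2\log^2z}\Big),\qquad z>1,
\end{equation}
where $\zeta$ is the ramp-up limit and logarithms are natural. For $a>1$ we set
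\begin{equation}\label{eq:Phi}
p=p(a)=\exp\Big(\frac{2\pi}{\sqrt{a-1}}\Big),\qquad \Phi_a(x)=x^p\log^{p-1}(e+x).
\end{equation}

Our contribution is a lower bound for all causal policies, together with a matching stability theorem for the threshold policy of~\cite{LT}. For $g$ equal to $g_a$ at large $z$, and a noise $N$ that satisfies the assumptions of~\cite{LT}, they give the following classification, where $N^-=\max(-N,0)$.
\begin{center}
\begin{tabular}{l|l|l}
 & threshold policy & every causal policy\\ \hline
$a\le1$ & state tends to infinity & state tends to infinity\\
$a>1$, $\E\,\Phi_a(N^-)=\infty$ & null Harris recurrent & unstable\\
$a>1$, $\E\,\Phi_a(N^-)<\infty$ & positive Harris recurrent &
\end{tabular}
\end{center}
The exponent $p(a)$ equals $2$ at
\begin{equation}\label{eq:astar}
a^*=1+\Big(\frac{2\pi}{\log 2}\Big)^2=83.169\ldots
\end{equation}
Hence the positive Harris recurrence proved in~\cite{LT} extends, with no further assumption on the noise, to every rebound that lies eventually below $g_a$ for some $a>a^*$. It does not extend to $g_{a^*}$: there, an explicit noise law of arbitrarily small variance defeats every causal policy.

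The system therefore tolerates an unbounded rebound, and the amount it tolerates is set by the ramp-up limit. The ramp-down limit, the target reserve and the mean delay play no part in the classification. Observing the backlog, which the threshold policy does not do, gains nothing in terms of stability along this family. Finally, near the boundary stability cannot be read from the fluid trajectories, nor from the mean and variance of the noise. A shock of size $x$ takes a time of order $\Phi_a(x)$ to absorb, so the tail of the noise decides.

Section~\ref{sec:model} presents the model and earlier work. Section~\ref{sec:results} states the results and the lemmas on which they rest. Section~\ref{sec:proofs} contains the proofs.

\section{Model and assumptions}\label{sec:model}

\subsection{Assumptions and notation}

Time is discrete. The state is $X(t)=(R(t),Z(t))\in\Reals\times\Reals_+$, where the reserve $R(t)$ is supply minus expressed demand and $Z(t)$ is the latent backlog. In each slot a fraction $\lambda\in(0,1]$ of the backlog is expressed again, and the unserved demand $R(t)^-$ joins the backlog. We make two assumptions throughout.
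\begin{itemize}
\item The noise variables $N(1),N(2),\dots$ are independent copies of a variable $N$ with mean $0$, variance $\sigma^2<\infty$, and a continuous, everywhere positive density $\rho$.
\item The rebound $g:\Reals_+\to\Reals$ is Borel and locally bounded, and $f(z):=(1-\lambda)z+g(z)\ge0$, so that the backlog stays nonnegative.
\end{itemize}

We write $g\preceq g_a$ if, for some $C$, we have $g(z)\le g_a(z)+C\sqrt z/\log^3z$ for all large $z$. We write $g\succeq g_a$ if, for some $C$, we have $g(z)\ge g_a(z)-C\sqrt z/\log^3z$ for all large $z$. The curves $g_a$ serve as a scale of comparison; we do not suggest that a particular appliance follows one of them.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the model and on fixed exponents, but not on the state, the time, or the size parameter $x$ used below.

\subsection{The stochastic model}

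Let $I(t)$ be the increment of supply ordered at time $t$. The dynamics are
\begin{align}
R(t+1)&=R(t)+I(t)+N(t+1)-\lambda\big(Z(t+1)-Z(t)\big),\label{eq:R}\\
Z(t+1)&=(1-\lambda)Z(t)+g(Z(t))+R(t)^-.\label{eq:Z}
\end{align}
The model of~\cite{LT} is the case $g(z)=-\mu z$.

Let $(\mathcal F_t)$ be a filtration such that $X(0)$ is $\mathcal F_0$-measurable, the noise is adapted, and $N(t+1)$ is independent of $\mathcal F_t$. A \emph{causal policy} is an adapted sequence with $-\xi\le I(t)\le\zeta$, where $\xi,\zeta>0$. It may be randomized and may use the whole past, including the backlog. We call it \emph{stable} if the laws of $X(t)$, $t\ge0$, are tight. The \emph{threshold policy} with target $r^*>\zeta$ is
\[
I(t)=\max\big(\min(\zeta,r^*-R(t)),-\xi\big).
\]
Under this policy $X$ is a Markov chain.

It is convenient to replace $R$ by $U=R+\lambda Z$. Then
\begin{align}
U(t+1)&=U(t)+I(t)+N(t+1),\label{eq:U}\\
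Z(t+1)&=Z(t)+g(Z(t))-\min\big(U(t),\lambda Z(t)\big).\label{eq:ZU}
\end{align}
From now on we write states in the coordinates $(u,z)$. We distinguish two domains,
\[
D_-=\{u<\lambda z\},\qquad D_+=\{u\ge\lambda z\},
\]
in which the reserve is negative and nonnegative, respectively. In $D_-$ the threshold policy orders $I=\zeta$.

Dividing all amounts of energy by $\zeta$ replaces $g(z)$ by $g(\zeta z)/\zeta$. This preserves the relations $\preceq$ and $\succeq$, because $\log^{-2}(\zeta z)=\log^{-2}z+O(\log^{-3}z)$. It also preserves our moment conditions, because $\Phi_a$ is increasing and $\Phi_a(2x)\le C\Phi_a(x)$. \emph{In all lemmas and proofs we therefore take $\zeta=1$.}

\subsection{Related models}

The closest work is~\cite{LT}, which added delayed demand to the ramp-constrained market model of Meyn et al.~\cite{MNW}. Its Lyapunov functions come from diagonalizing the dynamics in four regions, and so rely on $g$ being linear. We know of no published stability result for this model with a nonlinear rebound.

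In $D_-$ the fluid equations are $\dot u=\zeta$, $\dot z=g(z)-u$. They form a Li\'enard system, and whether the backlog eventually turns down is the classical question of whether trajectories cross the vertical isocline. The constant $\sqrt8$ in that question goes back to Filippov~\cite{Fil}; finer criteria are due to Hara and Sugie~\cite{HS} and to Aghajani and Moradifam~\cite{AM}. Corrections of order $1/\log^2$, treated by comparison with equations of Euler type, appear in the oscillation theorems of Sugie and Kita~\cite{SK}. The shape of~\eqref{eq:ga} and the role of $a=1$ in the noiseless system come from this theory. What we add is the passage time $\Phi_a$, up to constant factors, and the stochastic classification that follows from it, including the second threshold $a^*$.

In the single-server queue, higher moments of the input govern the moments of the stationary workload but not its existence~\cite{KW}. Stability itself requires a higher moment in the Poisson hail model, as shown by Foss, Konstantopoulos and Mountford~\cite{FKM}. There the critical order is determined by the dimension of space. Here it varies continuously with a second-order term of the dynamics.

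We use the theory of general state space chains~\cite{MT}, drift inequalities at random times in the manner of Y\"uksel and Meyn~\cite{YM}, and the truncation method of Fuk and Nagaev~\cite{FN}.

\section{System stability under rebound}\label{sec:results}

When $a>1$ and a real number $k\ge0$ are fixed, we write $\Phi=\Phi_a$ and $\Psi=\Phi^{2k+1}$.

\subsection{Rebound below the boundary}

\begin{theorem}\label{thm:stab}
Let $a>1$ and $g\preceq g_a$. Under any threshold policy the chain \eqref{eq:R}--\eqref{eq:Z} is Harris recurrent and aperiodic. If moreover
\[
\E\big[\Phi_a(N^-)^{2k+1}\big]<\infty
\]
for some $k\ge0$, then it is positive Harris, its law converges in total variation to the invariant probability $\Pi$ from every initial distribution, and $\int z^k\,d\Pi<\infty$.
\end{theorem}

The proof rests on four lemmas. The first provides small sets.

\begin{lemma}\label{lem:small}
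Under a threshold policy, for every bounded set $K$ there is a nonzero measure $\chi$ such that, from every starting point in $K$, the laws of $X(2)$ and of $X(3)$ both dominate $\chi$.
\end{lemma}

Call $G:\Reals_+\to\Reals$ an \emph{$a$-profile} if it is nondecreasing, the map $w\mapsto G(w^2/2)$ is Lipschitz on $\Reals_+$, and
\begin{equation}\label{eq:profile}
G(w^2/2)=2w-\frac{a\,w}{4\log^2w}+O\Big(\frac{w}{\log^3w}\Big),\qquad w\to\infty.
\end{equation}
If $g\preceq g_a$, there is an $a$-profile with $G\ge g$ everywhere. If $g\succeq g_a$, there is one with $G\le g$ everywhere. Indeed, $g_a$ satisfies~\eqref{eq:profile}, and the derivative of $2w-aw/(4\log^2w)\pm Cw/\log^3w$ tends to $2$. It suffices to hold this function constant below a large value of $w$, and then to add or subtract a constant.

The second lemma is the main tool for both theorems. It gives curves $z=B(u)$ that the dynamics can cross in one direction only, with some room left for the noise.

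\begin{lemma}\label{lem:barrier}
For $a>1$ there are numbers $1<q_1<q_2<p$ with the following property. Let $G$ be an $a$-profile, $\gamma\in(1/2,1)$ and $\eps\in\{+1,-1\}$. For every large $x$ there are an interval $[u_-,u_+]$ and a continuous function $B:[u_-,u_+]\to\Reals_+$, vanishing at both ends, such that, with $h(u)=x+u^+$:
\begin{enumerate}
\item[(a)] $-Cx\le u_-\le-x$ and $c\Phi(x)\le u_+\le C\Phi(x)$;
\item[(b)] $\eps\,\big[B(u+1)-B(u)-G(B(u))+u\big]\ge h(u)^\gamma$ for $u_-\le u\le u_+-1$;
\item[(c)] $\sqrt{2B(u)}\le Ch(u)$ for all $u$, and
\[
\sqrt{2B(u)}\ge u+x\ \text{ if }u\le x^{q_1},\qquad \sqrt{2B(u)}\le u\ \text{ if }u\ge x^{q_2};
\]
\item[(d)] $B\ge c\Phi(x)^2$ on a subinterval of length at least $c\Phi(x)$.
\end{enumerate}
\end{lemma}

The last two lemmas describe the chain in $D_-$ and in $D_+$. In both we assume $a>1$, $g\preceq g_a$ and a threshold policy, and we fix $k\ge0$.

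\begin{lemma}\label{lem:deficit}
There is $\beta\in(1/2,1)$ such that, with
\[
\Gamma(u,z)=1+\big(\sqrt{2z}-u\big)^++(2z)^{\beta/2},
\]
the following holds for the chain started at $(u,z)\in D_-$.
\begin{enumerate}
\item[(a)] The chain enters $D_+$ almost surely.
\item[(b)] Suppose that $\E\Psi(N^-)<\infty$ and that $x=\Gamma(u,z)$ is large enough. There is a stopping time $\nu$ with $1\le\nu\le C\Phi(x)$ such that $R(t)<0$ for $t<\nu$, $Z(t)\le C\Phi(x)^2$ for $t\le\nu$, and
\[
\E\big[\Psi(\Gamma(X(\nu)));\ R(\nu)<0\big]=o(\Phi(x))
\]
as $x\to\infty$, uniformly in the starting point.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:surplus}
There are $z_1,u_1\ge1$ such that, with $\hat z=\max(z,z_1)$ and $W_k(u,z)=u^++\hat z+\hat z^k$, the following holds for the chain started at $(u,z)\in D_+$ with $u\ge u_1$.
\begin{enumerate}
\item[(a)] $\E W_k(X(1))\le W_k(u,z)-c(1+z)^k$.
\item[(b)] If $R(1)<0$, then $N(1)^-\ge\lambda u/4$ and $1+|U(1)|+Z(1)\le CN(1)^-$.
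\end{enumerate}
\end{lemma}

\subsection{Rebound above the boundary}

Neither the condition $a>1$ nor the moment condition in Theorem~\ref{thm:stab} can be weakened, even if the policy is changed.

\begin{theorem}\label{thm:unstab}
Consider any causal policy and any initial distribution.
\begin{enumerate}
\item[(i)] If $g\succeq g_1$, then $|R(t)|+Z(t)\to\infty$ almost surely, and $Z(t)\to\infty$ with positive probability.
\item[(ii)] Let $a>1$, $g\succeq g_a$ and $k\ge0$. If $\E[\Phi_a(N^-)^{2k+1}]=\infty$, then for every bounded Borel set $K$,
\begin{equation}\label{eq:ratio}
\frac{\sum_{t<n}\II{X(t)\in K}}{\sum_{t<n}(1+Z(t))^k}\longrightarrow0\qquad\text{almost surely.}
\end{equation}
\end{enumerate}
In case (i), and in case (ii) with $k=0$, the policy is not stable.
\end{theorem}

Part (ii) uses Lemma~\ref{lem:barrier} with $\eps=-1$. For part (i) we need a curve that never comes down.

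\begin{lemma}\label{lem:escape}
Let $G$ be a $1$-profile. There is a function $B$ such that, for all large $u$,
\[
B(u)\ge u^2/2\qquad\text{and}\qquad B(u+1)\le B(u)+G(B(u))-u-u^{3/4}.
\]
\end{lemma}

Together, the two theorems give the classification announced in the introduction.

\begin{corollary}\label{cor:class}
Suppose that $g(z)=g_a(z)+O(\sqrt z/\log^3z)$ and that a threshold policy is used. If $a\le1$, the state tends to infinity almost surely. If $a>1$, the chain is Harris recurrent, and it is positive if and only if $\E\Phi_a(N^-)<\infty$. In the positive case, for every $k>0$,
\[
\int z^k\,d\Pi<\infty\quad\Longleftrightarrow\quad\E\big[\Phi_a(N^-)^{2k+1}\big]<\infty.
\]
For every $a$, if some causal policy is stable, then all threshold policies are stable.
\end{corollary}

For Gaussian noise, the system is thus stable exactly when $a>1$. If $\PP\{N<-y\}$ is of order $y^{-d}$ with $d>2$, the chain is null recurrent on the whole interval $1<a\le1+(2\pi/\log d)^2$, and positive beyond it. The next statement identifies what finite variance alone can guarantee.

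\begin{corollary}\label{cor:astar}
Let $a^*$ be given by~\eqref{eq:astar}. If $g\preceq g_a$ for some $a>a^*$, then every threshold policy makes the chain positive Harris, for every noise law allowed in Section~\ref{sec:model}. If $g\succeq g_{a^*}$, then for every $\sigma^2>0$ there is an allowed noise law of variance $\sigma^2$ under which no causal policy is stable.
\end{corollary}

\subsection{Examples and fluid trajectories}

Suppose that $g(z)=bz^\theta$ for large $z$, with $b>0$. If $\theta<1/2$, or if $\theta=1/2$ and $b^2<8\zeta$, the first part of Corollary~\ref{cor:astar} applies. In all other cases, including $\theta=1/2$ with $b^2=8\zeta$, Theorem~\ref{thm:unstab}(i) applies. The linear rebounds $-\mu z$ lie far from the boundary. Those with $0\le\mu\le1-\lambda$, which include the case conjectured in~\cite{LT}, fall under Corollary~\ref{cor:astar}, and those with $\mu<0$ under Theorem~\ref{thm:unstab}(i).

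The following heuristic, which the proofs do not use, explains the form of $\Phi_a$. Take $\zeta=1$ and $g=g_a$ in the fluid equations. Put $w=\sqrt{2z}$ and change time by $d\tau=dt/w$. Then $u'=w$ and
\[
u''-2u'+u\approx-\frac{a\,u'}{4\log^2w}.
\]
The left side has the double characteristic root $1$; this is what singles out the constant $\sqrt8$. Writing $u=e^\tau\varphi$ and $\log w\approx\tau$ leads to Euler's equation $\varphi''+a\varphi/(4\tau^2)=0$. For $a\le1$ its solutions do not oscillate, and a large backlog is never cleared. For $a>1$ their zeros form geometric progressions of ratio $p$. A shortage that starts at $\tau\approx L$ has depth $x\approx e^L/L$. It ends at $\tau\approx pL$, after a time of order $e^{pL}/L\approx x^p\log^{p-1}x$.

\section{Proofs}\label{sec:proofs}

Recall that $\zeta=1$. Let $S(t)=N(1)+\dots+N(t)$. We need two facts about this random walk. First, $S(t)/t^{3/4}\to0$ almost surely, by the law of the iterated logarithm. Hence for every $c>0$,
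\begin{equation}\label{eq:lil}
\PP\big\{S(j)\le c(x+j)^{3/4}\text{ for all }j\ge0\big\}\to1\qquad(x\to\infty).
\end{equation}
Second, for $m,y>0$ and $t\ge1$ we have the following inequality of Fuk--Nagaev type:
\begin{equation}\label{eq:fn}
\PP\Big\{S(t)<-my,\ \min_{j\le t}N(j)\ge-y\Big\}\le e\,\Big(\frac{t\sigma^2}{y^2}\Big)^m.
\end{equation}
To check it, we may assume $y^2>t\sigma^2$. The variable $Y=\min(-N,y)$ has $\E Y\le0$ and $\E Y^2\le\sigma^2$. Since $(e^v-1-v)/v^2$ is increasing in $v$, we get $\E e^{sY}\le\exp(\sigma^2e^{sy}/y^2)$ for $s>0$. Chernoff's bound with $e^{sy}=y^2/(t\sigma^2)$ gives~\eqref{eq:fn}.

\subsection{Proof of Lemma~\ref{lem:small}}

Start from a point of a bounded set $K'$. Then $Z(1)=z'$ is deterministic and $R(1)=r'+N(1)$, where $r'$, $z'$ and $f(z')$ are bounded uniformly over $K'$. On the event $R(1)<0$,
\[
Z(2)=f(z')-r'-N(1),\qquad U(2)=r'+\lambda z'+1+N(1)+N(2).
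\]
These formulas define an affine map of $(N(1),N(2))$ with determinant $\pm1$. Fix $M$ larger than all the values $f(z')$, and let $Q=[0,1]\times[M,M+1]$. The preimage of $Q$ lies in $\{r'+N(1)<0\}$, and in a bounded set that does not depend on the starting point. As $\rho$ is continuous and positive, the law of $X(2)$ dominates a fixed positive multiple $\chi'$ of Lebesgue measure on $Q$.

Given $K$, choose a bounded $K'\supset K$ that contains $X(1)$ with probability at least $1/2$, from every starting point in $K$. Then $\chi=\chi'/2$ has the required property. \qed

\subsection{Proof of Lemma~\ref{lem:barrier}}

Put $\kappa=a/4$, $\omega=\sqrt{a-1}/2$ and $F(s)=\sqrt s\,\sin(\omega\log s)$. Then $F''+\kappa F/s^2=0$. The function $F$ has simple zeros at $1$ and at $e^{\pi/\omega}=p$, and is positive and strictly concave between them. Let $s_0$ be the zero of $F'$ in $(1,p)$. Fix
\[
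1<q_1<s_0<s_1<q_2<p,
\]
and $\delta\in(0,1/2)$ such that $F'>0$ on $[1-\delta,s_0)$ and $F'<0$ on $(s_0,p+\delta]$.

\emph{The curve.} Let $b\ge2$ be a constant to be chosen, and let $L\ge b$ be large. For $(1-\delta)L\le\tau\le(p+\delta)L$ define
\[
\varphi(\tau)=F(\tau/L)+\frac{\eps b}{\tau},\qquad u(\tau)=e^\tau\varphi(\tau),\qquad w(\tau)=u'(\tau)=e^\tau(\varphi+\varphi').
\]
There is $M$, independent of $b$ and $L$, such that
\begin{equation}\label{eq:M}
|\varphi|\le M,\qquad|\varphi'|\le M/\tau,\qquad|\varphi''|\le M/\tau^2.
\end{equation}
For fixed $b$, the function $s\mapsto(\varphi+\varphi')(Ls)$ differs from $F$ by $O(1/L)$ in the $C^1$ norm on $[1-\delta,p+\delta]$. Hence, for large $L$, the function $w$ has exactly two zeros,
\[
\tau_-=L+O(1),\qquad\tau_+=pL+O(1),
\]
and is positive between them. Set $u_\pm=u(\tau_\pm)$, and define $B$ by $B(u(\tau))=w(\tau)^2/2$ for $\tau_-\le\tau\le\tau_+$. This function is continuous and vanishes at $u_\pm$. In the interior, $B'(u(\tau))=w'(\tau)$.

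\emph{The differential inequality.} For large $\tau$, uniformly in $0\le w\le2Me^\tau$,
\begin{equation}\label{eq:lin}
G(w^2/2)=\Big(2-\frac\kappa{\tau^2}\Big)w+O\Big(\frac{e^\tau}{\tau^3}\Big).
\end{equation}
Indeed, for $w\le e^{\tau/2}$ both $G(w^2/2)$ and $w$ are $O(e^{\tau/2})$. For larger $w$ we use~\eqref{eq:profile} and, with $y=we^{-\tau}\le2M$,
\[
w\,\Big|\frac1{\log^2w}-\frac1{\tau^2}\Big|\le\frac{Cw\,|\log w-\tau|}{\tau^3}=\frac{Ce^\tau y|\log y|}{\tau^3}\le\frac{Ce^\tau}{\tau^3}.
\]
Now $w'-2w+u=e^\tau\varphi''$, and $\varphi''+\kappa\varphi/\tau^2=\eps b(2+\kappa)/\tau^3$. By \eqref{eq:M} and~\eqref{eq:lin},
\[
B'(u)-G(B(u))+u=e^\tau\Big(\varphi''+\frac{\kappa(\varphi+\varphi')}{\tau^2}\Big)+O\Big(\frac{e^\tau}{\tau^3}\Big)=\frac{e^\tau}{\tau^3}\big(\eps b(2+\kappa)+O(1)\big).
\]
The bound on the last $O(1)$ does not depend on $b$. We can therefore fix $b$ so that, for all large $L$,
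\begin{equation}\label{eq:diff}
\eps\,\big[B'(u)-G(B(u))+u\big]\ge e^\tau/\tau^3\qquad\text{at }u=u(\tau),\quad\tau_-<\tau<\tau_+.
\end{equation}

\emph{Proof of (a) and (d).} Since $\varphi'(\tau)=F'(\tau/L)/L+O(L^{-2})$, we have
\begin{equation}\label{eq:signs}
\varphi'\ge c/L\ \text{ on }[\tau_-,q_1L],\qquad\max(\varphi',\varphi'+\varphi'')\le-c/L\ \text{ on }[s_1L,\tau_+].
\end{equation}
So there is a constant $c_0>0$ such that
\begin{equation}\label{eq:x}
w-u=e^\tau\varphi'\ge c_0e^L/L\qquad\text{on }[\tau_-,q_1L].
\end{equation}
Given a large $x$, we let $L$ be the large solution of $x=c_0e^L/L$. Then $L\sim\log x$, and $e^{pL}/L$ lies between two constant multiples of $\Phi(x)$. At the zeros of $w$ we have $u_\pm=-e^{\tau_\pm}\varphi'(\tau_\pm)$. Thus (a) follows from \eqref{eq:M}, \eqref{eq:signs} and~\eqref{eq:x}.

On $[\tau_+-2,\tau_+-1]$, \eqref{eq:signs} gives $\varphi+\varphi'\ge c/L$, hence $w\ge c\Phi(x)$. As $u'=w$, the image of this interval under $u$ has length at least $c\Phi(x)$. This proves (d).

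\emph{Proof of (c).} For large $x$ we have $u(q_1L)\ge ce^{q_1L}\ge x^{q_1}$ and $u(s_1L)\le Me^{s_1L}<x^{q_2}$. The last two inequalities in (c) then follow from \eqref{eq:x} and~\eqref{eq:signs}. Next we claim that
\begin{equation}\label{eq:h}
ce^\tau/L\le h(u(\tau))\le Ce^\tau\qquad\text{on }[\tau_-,\tau_+].
\end{equation}
The upper bound is clear. For the lower bound, note that $F(s)\ge c(s-1)$ on $[1,s_1]$. Hence $\varphi\ge1/L$ on $[L+C_1,s_1L]$, for a suitable constant $C_1$. For $\tau\le L+C_1$ we have $e^\tau/L\le Cx$. For $\tau\ge s_1L$, the inequality $w\ge0$ gives $\varphi\ge-\varphi'\ge c/L$. This proves~\eqref{eq:h}.

By (a), $|u|\le Ch(u)$. By~\eqref{eq:M}, both $w-u$ and $w'-u$ are $O(e^\tau/L)$. Therefore $w\le Ch(u)$, which completes (c), and also $|B'(u)|\le Ch(u)$.

\emph{Proof of (b).} For $v\in[u,u+1]$ we have $|B(v)-B(u)|\le Ch(u)$. The Lipschitz property of $G$ gives
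\[
|G(B(v))-G(B(u))|\le C\big|\sqrt{B(v)}-\sqrt{B(u)}\big|\le C\sqrt{h(u)}.
\]
Fix $\gamma'\in(\gamma,1)$. By~\eqref{eq:h}, the right side of~\eqref{eq:diff} at the point $v$ is at least $ch(v)^{\gamma'}\ge ch(u)^{\gamma'}$. Integrating over $v\in[u,u+1]$, we find that the left side of (b) is at least $ch(u)^{\gamma'}-C\sqrt{h(u)}-1$. Since $h(u)\ge x$, this exceeds $h(u)^\gamma$ for large $x$. \qed

\subsection{Proof of Lemma~\ref{lem:deficit}}

Let $G\ge g$ be an $a$-profile and put $\alpha=(2k+1)p$. Choose $\beta\in(1/2,1)$ close to $1$, and then $m$ large, so that
\begin{equation}\label{eq:param}
\beta q_1\ge1,\qquad q_2\big(1+\alpha(1-\beta)\big)<p,\qquad m(2\beta-1)>\alpha.
\end{equation}
Fix $\gamma\in(\beta,1)$. Let $x\ge\Gamma(u,z)$ be large, and take $B$ from Lemma~\ref{lem:barrier} with $\eps=+1$.

\emph{The starting point lies below the curve.} Put $w=\sqrt{2z}$. Choose $v_0$ with
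\[
\min(u,w)-1<v_0\le\min(u,w)
\]
such that $n=u_+-v_0$ is an integer. Then $w-v_0<1+(w-u)^+\le x$, so $v_0>-x\ge u_-$. Also $v_0\le w\le x^{1/\beta}\le x^{q_1}$. Lemma~\ref{lem:barrier}(c) gives $\sqrt{2B(v_0)}\ge v_0+x\ge w$, that is, $z\le B(v_0)$. Moreover $1\le n\le C\Phi(x)$.

For $0\le t\le n$ set
\[
v_t=v_0+t,\qquad h_t=h(v_t),\qquad y_t=h_t^\beta.
\]
These sequences are nondecreasing, and $h_t\ge\max(x,t)$. For large $x$ we have $my_t\le h_t^\gamma$ and $my_n<u_+$. Define
\begin{gather*}
T=\min\{t:R(t)\ge0\},\\
\theta=\min\{1\le t\le n:\ N(t)<-y_t\text{ or }S(t)<-my_t\},
\end{gather*}
with $\min\emptyset=\infty$, and let $\nu=\min(T,\theta)\ge1$.

\emph{The chain stays below the curve until time $\nu$.} Before time $T$ the policy orders $I=1$. Hence
\begin{equation}\label{eq:Ulow}
U(t)=u+t+S(t)\ge v_t+S(t),\qquad t\le\min(T,n).
\end{equation}
If $t<\min(\nu,n)$ and $Z(t)\le B(v_t)$, then \eqref{eq:ZU}, the monotonicity of $G$ and Lemma~\ref{lem:barrier}(b) give
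\[
Z(t+1)=Z(t)+g(Z(t))-U(t)\le B(v_t)+G(B(v_t))-v_t+my_t\le B(v_{t+1}).
\]
So $Z(t)\le B(v_t)\le C\Phi(x)^2$ for $t\le\min(\nu,n)$. If we had $\nu>n$, then $Z(n)\le B(u_+)=0$ and $U(n)\ge u_+-my_n>0$, contradicting $T>n$. Therefore $\nu\le n$.

\emph{Proof of (a).} Let $E_t=\{N(t)<-y_t\}$ and $E_t'=\{\theta=t\}\setminus E_t$. On $E_t'$ we have $S(t)<-my_t$ and $N(j)\ge-y_t$ for all $j\le t$. By~\eqref{eq:fn} and $t\le h_t$,
\begin{equation}\label{eq:Et}
\PP(E_t')\le Ch_t^{-m(2\beta-1)}.
\end{equation}
By Chebyshev's inequality, $\PP(E_t)\le\sigma^2h_t^{-2\beta}$. Thus
\[
\PP\{T=\infty\}\le\PP\{\theta\le n\}\le C\sum_{t\ge1}\max(x,t)^{-\min(2\beta,\alpha)}.
\]
We may take $x$ as large as we like, and $\min(2\beta,\alpha)>1$. Hence $T<\infty$ almost surely.

\emph{Proof of (b).} Now take $x=\Gamma(u,z)$. Only the expectation remains to be bounded. If $\nu=t$ and $R(\nu)<0$, then $\theta=t<T$ and $S(t)\ge-my_t-N(t)^-$. Put $d_t=h_t\II{v_t<x^{q_2}}$. Lemma~\ref{lem:barrier}(c) gives $(\sqrt{2B(v_t)}-v_t)^+\le Cd_t$ and $(2B(v_t))^{\beta/2}\le Cy_t$. With~\eqref{eq:Ulow} and $Z(t)\le B(v_t)$, we obtain on this event
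\[
\Gamma(X(t))\le C\big(d_t+y_t+N(t)^-\big).
\]

On $E_t'$ the right side is at most $Ch_t$. By \eqref{eq:Et} and~\eqref{eq:param}, the contribution of $E_t'$ to the expectation is at most $C\Psi(h_t)h_t^{-m(2\beta-1)}$, which is $o(1)$ uniformly in $t$.

On $E_t$ we have $N(t)^->y_t\ge x^\beta$. The contribution of $E_t$ is therefore at most
\[
C\,\E\big[\Psi(N^-);\,N^->x^\beta\big]+C\,\Psi(d_t)\,\PP\{N^->y_t\}.
\]
The first term is $o(1)$. The second vanishes unless $v_t<x^{q_2}$, in which case $t\le h_t\le2x^{q_2}$. By Markov's inequality it is then at most $C\Psi(h_t)/\Psi(h_t^\beta)\le Ch_t^{\alpha(1-\beta)}$.

Summing over $1\le t\le n$, we get
\[
\E\big[\Psi(\Gamma(X(\nu)));\,R(\nu)<0\big]\le n\cdot o(1)+Cx^{q_2(1+\alpha(1-\beta))}.
\]
By~\eqref{eq:param} and $n\le C\Phi(x)$, this is $o(\Phi(x))$. \qed

\subsection{Proof of Lemma~\ref{lem:surplus}}

The function $g$ is locally bounded, and $g(z)\le C\sqrt z$ for large $z$. We can therefore choose $z_1\ge3/\lambda$ so that $f(z)\le(1-\lambda/2)\hat z$ for all $z$. In $D_+$ we have $Z(1)=f(z)$. Also $\E U(1)^+=u+I(0)+o(1)$ as $u\to\infty$, uniformly in $z$.

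If $z\ge2z_1$, then $\max(Z(1),z_1)\le(1-\lambda/2)z$. For large $u$, the drift of $W_k$ is at most
\[
2-\lambda z/2-\big(1-(1-\lambda/2)^k\big)z^k\le-c(1+z)^k.
\]
If $z<2z_1$, then $\max(Z(1),z_1)\le\hat z$. For large $u$ the reserve exceeds $r^*+\xi$, so $I(0)=-\xi$, and the drift is at most $-\xi/2\le-c(1+z)^k$. This proves (a).

For large $u$ we have $\lambda\hat z\le u$, and so
\[
R(1)=U(1)-\lambda f(z)\ge u-\xi+N(1)-(1-\lambda/2)u\ge\lambda u/4+N(1).
\]
Thus $R(1)<0$ implies $N(1)^-\ge\lambda u/4$. The rest of (b) follows from $Z(1)\le u/\lambda$ and~\eqref{eq:U}. \qed

\subsection{Proof of Theorem~\ref{thm:stab}}

\emph{Recurrence.} Apply Lemma~\ref{lem:surplus} with $k=0$. Define $H=\frac12(1-W_0^{-1/2})$ on $D_+$ and $H=1$ on $D_-$. Since $W_0\ge1$, we have everywhere
\[
0\le H\le\tfrac12\big(1-W_0^{-1/2}\big)+\mathbf 1_{D_-}.
\]
Let $(u,z)\in D_+$ with $u$ large, so that $W_0(u,z)\le Cu$. Concavity, Lemma~\ref{lem:surplus} and Chebyshev's inequality give
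\[
\E H(X(1))\le H(u,z)-cu^{-3/2}+Cu^{-2}\le H(u,z).
\]
Choose $u_2\ge u_1$ such that this holds for $u\ge u_2$. The set $K_0=D_+\cap\{u<u_2\}$ is bounded.

Started in $D_+\setminus K_0$, the chain leaves that set almost surely, by Lemma~\ref{lem:surplus}(a). By optional stopping for $H$, it leaves into $D_-$ with probability at most $1/2$. Together with Lemma~\ref{lem:deficit}(a), this shows that $K_0$ is reached with probability at least $1/2$ from every state. By L\'evy's zero--one law, $K_0$ is visited infinitely often, almost surely.

Let $\chi$ be the measure given by Lemma~\ref{lem:small} for $K_0$. A set $A$ with $\chi(A)>0$ is reached with probability at least $\chi(A)$ from every state. By the same zero--one law it is visited infinitely often. Thus the chain is $\chi$-irreducible and Harris recurrent. If its period were at least $2$, some cyclic class would contain a point of $K_0$. From this point the laws of $X(2)$ and $X(3)$ would be mutually singular, contrary to Lemma~\ref{lem:small}. So the chain is aperiodic.

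\emph{A Lyapunov function.} Assume now that $\E\Psi(N^-)<\infty$. Put $\ell=1+1/\lambda$, so that $W_k\le\ell u^++C(1+z)^k$ on $D_+$. For a constant $A$ to be chosen, define
\[
V=W_k\ \text{ on }D_+,\qquad V=A\,\Psi(\Gamma)+\ell u^+\ \text{ on }D_-.
\]

Let $(u,z)\in D_-$ with $x=\Gamma(u,z)$ large, and take $\nu$ from Lemma~\ref{lem:deficit}(b). We have $U(\nu)=u+\nu+S(\nu)$, and $\E S(\nu)^2=\sigma^2\E\nu$ by Wald's identity. Hence $\E U(\nu)^+\le u^++C\Phi(x)$. Using the bounds on $\nu$ and on $Z$, we obtain
\[
\E\Big[\sum_{t<\nu}(1+Z(t))^k+V(X(\nu))\Big]\le\ell u^++C_2\Psi(x)+A\cdot o(\Phi(x)),
\]
where $C_2$ does not depend on $A$. Take $A=2C_2$. Then the right side is at most $V(u,z)$ for all $x$ beyond some $x_1$.

Next let $(u,z)\in D_+$ with $u$ large, and take $\nu=1$. Since $\Gamma\le C(1+|u|+z)$, Lemma~\ref{lem:surplus} gives
\[
\E V(X(1))\le V(u,z)-c(1+z)^k+C\,\E\big[\Psi(N^-);\,N^-\ge\lambda u/4\big].
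\]
The last term is at most $c/2$ for all $u$ beyond some $u_3$.

The set $K=(D_-\cap\{\Gamma\le x_1\})\cup(D_+\cap\{u\le u_3\})$ is bounded. We have shown that there is $c_1>0$ such that, from every state outside $K$, a bounded stopping time $\nu\ge1$ satisfies
\begin{equation}\label{eq:drift}
\E\Big[c_1\sum_{t<\nu}(1+Z(t))^k+V(X(\nu))\Big]\le V(X(0)).
\end{equation}
By construction, the rule defining $\nu$ depends measurably on the starting point.

\emph{Conclusion.} Apply this rule repeatedly to obtain times $0=\nu_0<\nu_1<\cdots$, and stop at the first $j$ with $X(\nu_j)\in K$. By~\eqref{eq:drift} and the strong Markov property, the stopped sequence $c_1\sum_{t<\nu_j}(1+Z(t))^k+V(X(\nu_j))$ is a nonnegative supermartingale. Let $T_K=\min\{t\ge1:X(t)\in K\}$. Monotone convergence gives
\[
c_1\,\E\sum_{t<T_K}(1+Z(t))^k\le V(X(0))\qquad\text{when }X(0)\notin K.
\]
When $X(0)\in K$, we have $V(X(1))\le C(1+|N(1)|+\Psi(N(1)^-))$, which is integrable. Therefore
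\[
\sup_{(u,z)\in K}\E_{(u,z)}\sum_{t<T_K}(1+Z(t))^k<\infty.
\]
The set $K$ is small by Lemma~\ref{lem:small}. For an irreducible aperiodic chain, such a bound on a small set implies positive recurrence and $\int(1+z)^k\,d\Pi<\infty$ \cite[Theorem~14.0.1]{MT}. An aperiodic positive Harris chain converges in total variation from every initial distribution \cite[Theorem~13.3.3]{MT}. \qed

\subsection{Proof of Lemma~\ref{lem:escape}}

Put $s=\log u$, $\eta(s)=1/(2s)+s^{-3/2}$ and $B(u)=u^2(1+\eta)^2/2$. Then $B(u)\ge u^2/2$, and
\[
B'(u)=u(1+\eta)(1+\eta+\eta'),\qquad G(B(u))=u\Big(2+2\eta-\frac1{4s^2}+O(s^{-3})\Big).
\]
Consequently
\[
B'(u)-G(B(u))+u=u\Big(\eta^2+\eta'+\frac1{4s^2}+O(s^{-3})\Big)=u\Big(-\frac1{2s^{5/2}}+O(s^{-3})\Big).
\]
Since $B'(u)=O(u)$, the function $G\circ B$ varies by $O(\sqrt u)$ on $[u,u+1]$. Integration over this interval gives, for large $u$,
\[
B(u+1)-B(u)-G(B(u))+u\le-\frac{u}{3\log^{5/2}u}+O(\sqrt u)\le-u^{3/4}.
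\]
This proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:unstab}}

Let $G\le g$ be an $a$-profile, with $a=1$ in part (i). Under every causal policy, \eqref{eq:U} and~\eqref{eq:ZU} give
\begin{equation}\label{eq:any}
U(t+1)\le U(t)+1+N(t+1),\qquad Z(t+1)\ge Z(t)+G(Z(t))-U(t).
\end{equation}
It suffices to consider $K=\{|u|\le\Delta,\ z\le\Delta\}$ with $\Delta>0$. Let $t_1,t_2,\dots$ be the successive times at which $X$ is in $K$, with $t_i=\infty$ if there are fewer than $i$ visits. On $\{t_i<\infty\}$, the noise after time $t_i$ has its original law and is independent of $\mathcal F_{t_i}$.

\emph{Part (i).} Take $B$ from Lemma~\ref{lem:escape}. Fix $v\ge1$ so large that the lemma applies on $[v,\infty)$, that $v^2/2>\Delta$, and that the probability in~\eqref{eq:lil}, with $c=1$ and $x=v$, is positive. Suppose that $X(t)\in K$, and consider the event
\begin{gather*}
N(t+1)\le-\Delta-1-B(v),\qquad N(t+2)\le0,\\
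S(t+2+j)-S(t+2)\le(v+j)^{3/4}\quad\text{for all }j\ge0.
\end{gather*}
Its probability is a constant $\delta>0$. On this event $U(t+1)\le-B(v)<-\Delta$. By~\eqref{eq:Z}, $Z(t+2)\ge R(t+1)^-\ge B(v)$. Moreover $U(t+2+j)\le v+j+(v+j)^{3/4}$ for all $j\ge0$. By induction, using \eqref{eq:any}, the monotonicity of $G$ and Lemma~\ref{lem:escape},
\[
Z(t+2+j)\ge B(v+j)\ge(v+j)^2/2>\Delta\qquad\text{for all }j\ge0.
\]
So the process never returns to $K$, and its backlog tends to infinity.

It follows that $\PP\{t_{i+1}<\infty\}\le(1-\delta)\PP\{t_i<\infty\}$. Hence $K$ is visited finitely often almost surely, for every $\Delta$. For large $\Delta$ we have $\PP\{X(0)\in K\}>0$, and so $Z(t)\to\infty$ with positive probability.

\emph{Part (ii).} For large $x$, take $B$ from Lemma~\ref{lem:barrier} with $\eps=-1$ and $\gamma=3/4$. Put $J=\lfloor u_+-u_-\rfloor$, and $v_j=u_-+j$, $h_j=h(v_j)$ for $0\le j\le J$. By Lemma~\ref{lem:barrier}(a), $h_j\ge c(x+j)$. Suppose that $X(t)\in K$, and consider the event
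\[
N(t+1)\le u_--\Delta-1,\qquad S(t+1+j)-S(t+1)\le\tfrac12h_j^{3/4}\quad\text{for }0\le j\le J.
\]
By~\eqref{eq:lil}, its probability is at least $\frac12\PP\{N^-\ge C_3x\}$ for large $x$, where $C_3$ is a constant. On this event,
\[
U(t+1+j)\le v_j+\tfrac12h_j^{3/4},\qquad Z(t+1+j)\ge B(v_j),\qquad0\le j\le J.
\]
The first inequality follows from~\eqref{eq:any}. The second holds for $j=0$ because $B(u_-)=0$, and then by induction, using \eqref{eq:any} and Lemma~\ref{lem:barrier}(b).

On the same event, $X(t+1+j)\notin K$ for $0\le j<J$. Indeed, if $Z(t+1+j)\le\Delta$, then $B(v_j)\le\Delta$, and Lemma~\ref{lem:barrier}(b) gives
\[
0\le B(v_{j+1})\le\Delta+G(\Delta)-v_j-h_j^{3/4}.
\]
Hence $U(t+1+j)\le\Delta+G(\Delta)-\frac12x^{3/4}$, which is less than $-\Delta$ for large $x$. Finally, Lemma~\ref{lem:barrier}(d) gives a constant $c_3>0$ such that, on this event,
\[
\sum_{j<J}(1+Z(t+1+j))^k\ge c_3\Phi(x)^{2k+1}=c_3\Psi(x).
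\]

Let $Y_i=\sum_{t_i\le t<t_{i+1}}(1+Z(t))^k$, with $Y_i=\infty$ if $t_{i+1}=\infty$. We have shown that, for all $y$ beyond some $y_0$,
\[
\PP\{Y_i\ge y\mid\mathcal F_{t_i}\}\ge\tfrac12\,\PP\{c_3\Psi(N^-/C_3)\ge y\}.
\]
Hence, for $M>y_0$,
\[
\E\big[\min(Y_i,M)\mid\mathcal F_{t_i}\big]\ge\Lambda(M):=\frac12\int_{y_0}^M\PP\{c_3\Psi(N^-/C_3)\ge y\}\,dy.
\]
Since $\E\Psi(N^-)=\infty$, we have $\Lambda(M)\to\infty$. The variable $\min(Y_i,M)$ is $\mathcal F_{t_{i+1}}$-measurable. The strong law for bounded martingale differences gives $\liminf_i(Y_1+\dots+Y_i)/i\ge\Lambda(M)$ almost surely. As $M$ is arbitrary, $(Y_1+\dots+Y_i)/i\to\infty$.

If $K$ is visited finitely often, \eqref{eq:ratio} is clear. Otherwise, when there are $i\ge2$ visits before time $n$, the ratio in~\eqref{eq:ratio} is at most $i/(Y_1+\dots+Y_{i-1})$, which tends to $0$.

\emph{Instability.} In case (i), and in case (ii) with $k=0$, bounded convergence gives $n^{-1}\sum_{t<n}\PP\{X(t)\in K\}\to0$ for every $\Delta$. This excludes tightness. \qed

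\subsection{Proofs of Corollaries~\ref{cor:class} and~\ref{cor:astar}}

In Corollary~\ref{cor:class} we have both $g\preceq g_a$ and $g\succeq g_a$. If $a\le1$, then $g\succeq g_1$ and Theorem~\ref{thm:unstab}(i) applies. If $a>1$, Theorem~\ref{thm:stab} gives recurrence and the sufficiency of the moment conditions. Conversely, suppose that the chain is positive Harris and that $\int(1+z)^k\,d\Pi<\infty$, where $k\ge0$. By the strong law for positive Harris chains \cite[Theorem~17.0.1]{MT}, the ratio in~\eqref{eq:ratio} tends to $\Pi(K)/\int(1+z)^k\,d\Pi$. This limit is positive for large $K$, so Theorem~\ref{thm:unstab}(ii) forces $\E\Psi(N^-)<\infty$. Finally, if some causal policy is stable, then Theorem~\ref{thm:unstab} gives $a>1$ and $\E\Phi_a(N^-)<\infty$. By Theorem~\ref{thm:stab}, all threshold policies are then stable.

For Corollary~\ref{cor:astar}, note that $a>a^*$ means $p(a)<2$. In that case $\Phi_a(x)\le C(1+x^2)$, and Theorem~\ref{thm:stab} applies with $k=0$. At $a=a^*$ we have $\Phi_{a^*}(x)=x^2\log(e+x)$. Consider the probability density
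\[
\rho(y)=\frac{c}{(e+|y|)^3\log^2(e+|y|)}.
\]
It is continuous, positive and symmetric. Its variance is finite because $\int^\infty dy/(y\log^2y)<\infty$, whereas $\E\Phi_{a^*}(N^-)=\infty$ because $\int^\infty dy/(y\log y)=\infty$. Multiplying $N$ by a positive constant preserves these properties and produces any prescribed variance. By Theorem~\ref{thm:unstab}(ii) with $k=0$, no causal policy is stable. \qed

\end{document}
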